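# Better than the Best: The Dynamical Kronecker Approximation as an Estimator of the Fisher Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DyKAF optimizer maintains a Kronecker approximation of the Fisher matrix by projector splitting. The recursion was designed as a cheap substitute for the best Kronecker approximation of the accumulated gradients. We show that it can be far more accurate than the object it replaces. For Gaussian gradients whose covariance need not be a Kronecker product, the recursion recovers the nearest Kronecker product of the population Fisher matrix at the asymptotically optimal rate, up to logarithmic factors. For an $n\times n$ layer, there are distributions on which it needs $\operatorname{polylog} n$ gradients, while the best approximation needs order $\sqrt n$. The effect is also present with DyKAF's default averaging parameter and initialization. If one column of a standard Gaussian gradient is multiplied by 3, then as $n\to\infty$ the best approximation becomes orthogonal to the true Fisher matrix, while DyKAF keeps a cosine of at least $17/18$.

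## 1 Introduction

Shampoo (Gupta et al., 2018) and SOAP (Vyas et al., 2024) compress the second moment of a matrix gradient into two Kronecker factors. The usual yardstick for these factors is the Frobenius-nearest Kronecker product of the empirical Fisher matrix (Morwani et al., 2024), which is too expensive to maintain during training. Yudin et al. (2025) therefore track it with a dynamical low-rank integrator. They bound the error of one step of their method, DyKAF. On Gaussian gradients, they observe that it fits the empirical matrix almost as well as the best approximation does.

The empirical matrix, however, is itself a noisy estimate. With DyKAF's averaging parameter $\beta=0.9$, it contains effectively 19 gradients, whatever the width of the layer. This suggests a different comparison: *as an estimator of the population Fisher matrix, how much does the recursion lose against the optimal factors?*

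We find that it can gain a polynomial factor. The best approximation is the limit of a power iteration that reuses the same gradients, so their noise can reinforce itself. In the recursion, each gradient acts only on factors built from earlier, independent gradients. Our contributions are:

- We prove a global, non-asymptotic error bound for the exact DyKAF recursion (Proposition 2, the main result). It is governed by a parameter $N_{\rm dyn}$ that can be $\sqrt n$ times smaller than the parameter $N_{\rm best}$ in the known bounds for the rearranged SVD and for streaming PCA.
- We show that the best approximation does fail below $N_{\rm best}$ samples whenever the two parameters are far apart (Proposition 1). This gives a separation of $\operatorname{polylog} n$ against $\sqrt n$ (Proposition 3).
- We obtain explicit constants for wide layers at the default $\beta$ (Proposition 4).

## 2 Notation and Background

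We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $\cos(X,Y)=\langle X,Y\rangle/(\|X\|\|Y\|)$. Vectorization is row-major. The letters $c,C$ denote positive absolute constants.

The gradients $G_0,G_1,\ldots\in\mathbb R^{m\times n}$ are independent, with $g_t=\operatorname{vec}(G_t)\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. The rearrangement of $\Sigma$ and its transpose are the maps
$$\Phi Y=\mathbb E\,GYG^\top,\qquad \Phi^*X=\mathbb E\,G^\top XG .$$
The nearest Kronecker product of $\Sigma$ is given by the top singular triple of $\Phi$, and its factors can be taken positive definite (Van Loan and Pitsianis, 1993):
$$P=\sigma A\otimes B,\qquad \|A\|=\|B\|=1,\qquad \Phi B=\sigma A,\quad \Phi^*A=\sigma B .$$
The matrix $P$ is our estimation target.

**Definition 1.** The *misspecification* $\kappa\ge1$ is the smallest number with $\kappa^{-1}P\preceq\Sigma\preceq\kappa P$.

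If some Kronecker preconditioner reduces the condition number of $\Sigma$ to $\kappa_0$, then $\kappa\le\kappa_0^2$ (Appendix D).

**Definition 2.** For fixed weights $w_i\ge0$, the *best approximation* $\widehat P$ is any nearest Kronecker product of $F_t=\sum_{i\le t}w_ig_ig_i^\top$. The *effective sample size* is $\nu=(\sum w_i)^2/\sum w_i^2$.

Put $h=1-\beta$. DyKAF uses the weights $w_i=h\beta^{t-i}$, for which $\nu\le2/h$.

**Definition 3.** Write $L_t\otimes R_t=s_tU_t\otimes V_t$, with $U_t,V_t\succeq0$ of unit norm. The *dynamical approximation* takes $(s,U,V)$ at time $t$ to $(s_+,U_+,V_+)$ using $G=G_{t+1}$:
$$
\begin{gathered}
x=\frac{h}{\beta s},\qquad \hat U=U+xGVG^\top,\qquad \hat V=V+xG^\top UG,\\
U_+=\frac{\hat U}{\|\hat U\|},\qquad V_+=\frac{\hat V}{\|\hat V\|},\\
s_+=\beta s\langle U,U_+\rangle\langle V,V_+\rangle+h\langle U_+,GV_+G^\top\rangle .
\end{gathered}\tag{1}
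$$

This is Algorithm 2 of Yudin et al. (2025), as called by their optimizer. Their *rank-one start* takes $L_0\otimes R_0$ to be the nearest Kronecker product of $g_0g_0^\top$. By an *identity start* we mean $L_0\otimes R_0=\lambda I$ with $\lambda\ge\|\Sigma\|_2$.

## 3 The Best Approximation as an Estimator

**Definition 4.** Let
$$
\begin{aligned}
N_{\rm dyn}&=(\operatorname{tr}A)^2\operatorname{tr}B^4+(\operatorname{tr}B)^2\operatorname{tr}A^4,\\
N_{\rm best}&=(\operatorname{tr}A)^2\|B\|_2^2+(\operatorname{tr}B)^2\|A\|_2^2 .
\end{aligned}
$$

We have $\max(\|B\|_2^4,1/n)\le\operatorname{tr}B^4\le\|B\|_2^2$, and likewise for $A$. Hence
$$N_{\rm dyn}\le N_{\rm best}\le\sqrt{\max(m,n)}\,N_{\rm dyn}.$$
The two parameters differ when the largest eigenvalues stand out from the bulk but carry little of the Frobenius norm. For example, if $m=n$ and both factors have eigenvalues proportional to $j^{-1/4}$, then $N_{\rm dyn}\asymp\log n$ and $N_{\rm best}\asymp\sqrt n$. In such cases the best approximation needs a large sample before it even correlates with $P$.

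**Proposition 1.** *For any weights, with probability at least $0.9$,*
$$|\cos(\widehat P,P)|\le C\kappa^4\,\frac{\nu+N_{\rm dyn}}{N_{\rm best}} .$$

*Proof.* See Appendix B.

## 4 The Dynamical Approximation as an Estimator

The recursion needs an averaging window of only $N_{\rm dyn}$, up to logarithms.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $L_0,R_0\succeq0$ be nonzero, let $T\ge1$ and $\delta\in(0,1)$, and let*
$$\Lambda\ge C+\kappa+\log\frac{mnT}{\delta}+\Big|\log\frac{s_0}{\sigma}\Big|+\log\frac1{\cos(L_0\otimes R_0,P)} .$$
*If $\Lambda^ChN_{\rm dyn}\le1$, then with probability at least $1-\delta$,*
$$\|L_t\otimes R_t-P\|^2\le\Lambda^C\,hN_{\rm dyn}\,\|P\|^2\qquad\text{for all }t_*\le t\le T .$$
*Here $t_*=\Lambda^C/h$ for an identity start, and $t_*=\Lambda^C(1+hN_{\rm best})^2/h$ for an arbitrary start.*

*Proof.* See Appendix C.

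The proof has two parts. First, the step size $x$ in (1) is set by the recursion itself, and we show that it regulates itself from any start. Second, we construct a norm that measures both the error of a factor and the noise that this factor will inject into the other one. The recursion contracts in this norm.

### 4.1 Initialization

From an identity start, relative error $\epsilon$ costs $\Lambda^{O(1)}N_{\rm dyn}/\epsilon^2$ gradients in total. From any other start the same window suffices, but our bound on the transient is longer.

The rank-one start is covered by conditioning on $G_0$. With probability at least $1-\delta$, it makes the last two terms in $\Lambda$ at most $C\log(2\kappa mn/\delta)$ (end of Appendix C).

### 4.2 Optimality of the rate

The rate $N_{\rm dyn}/t$ is the asymptotic limit for all estimators of $P$. At a point where $\Sigma=P$, the derivative of the map $\Sigma\mapsto P$ is the orthogonal projector $\Pi$ onto the tangent space of Kronecker products. Appendix A shows that
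$$\sigma^{-2}\,\mathbb E\|\Pi(gg^\top-\Sigma)\|^2=N_{\rm dyn}+\operatorname{tr}A^4+\operatorname{tr}B^4-2\operatorname{tr}A^4\operatorname{tr}B^4\ge N_{\rm dyn}.\tag{2}$$
The sample covariance is efficient in the unrestricted Gaussian model. By the local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8), the local minimax value of the mean squared relative error is therefore at least $(1-o(1))N_{\rm dyn}/t$.

With an identity start and $h$ matched to $t$, Proposition 2 attains this rate up to powers of $\Lambda$, as soon as the resulting bound is below one.

## 5 Examples

### 5.1 A separation from both the best approximation and Shampoo

Let $m=n$ be even, and let $G$ have independent entries. Give them variance 2 in the upper left $\frac n2\times\frac n2$ block and variance 1 elsewhere. Then multiply the variances in the last column by $n^{1/4}$.

**Proposition 3.** *For this distribution, as $n\to\infty$:*

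1. *For suitable $\beta$ and $t\le(\log n)^C$, the recursion started at $\|\Sigma\|_2I$ satisfies $\|L_t\otimes R_t-P\|\le\|P\|/\log n$ with probability at least $1-1/n$.*
2. *With $o(\sqrt n)$ gradients and any weights, $|\cos(\widehat P,P)|=o(1)$ with probability at least $0.9$.*
3. *Shampoo's population factor $\mathbb E\,GG^\top$ makes an angle with $A$ that is bounded away from zero.*

*Proof.* See Appendix D.

### 5.2 Default hyperparameters

Proposition 2 requires a small $h$. For fixed $\beta$, we return to the synthetic experiment of Yudin et al. (2025, Figure 2) and add one outlier column.

**Proposition 4.** *Fix $\beta\in[0.9,1)$ and $\theta\ge1$. Let $G_t$ be standard Gaussian $n\times n$ matrices whose first column is multiplied by $\sqrt\theta$. Use the rank-one start and the weights $h\beta^{t-i}$. Let $n\to\infty$ with $t\le n$ and $t/\log n\to\infty$. Then, in probability:*

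1. *$\cos(L_t\otimes R_t,\Sigma)\ge1-\dfrac{h}{2\beta}-o(1)$.*
2. *If $\theta\sqrt{h/(1+\beta)}>(1+\sqrt h)^2$, then $\cos(\widehat P,\Sigma)\to0$.*

*Proof.* See Appendix E.

For $\beta=0.9$ and $\theta=9$, the first bound is $17/18$. The condition in the second part holds, since $9/\sqrt{19}>2.06$ and $(1+\sqrt{0.1})^2<1.74$.

The distance to the empirical matrix hides this difference. In this model $\|F_t\|\ge h\|G_t\|^2\asymp n\sigma$, whereas both approximations have norm $O(\sigma)$. Both therefore have relative residual $1+O(1/n)$.

## 6 Related Work

The recursion (1) is due to Yudin et al. (2025), who build on the integrators of Lubich and Oseledets (2014) and Ceruti et al. (2022). Their error bound concerns one step and assumes that the empirical matrix is close to a Kronecker product. Proposition 2 covers the whole trajectory and needs no such assumption.

Tsiligkaridis and Hero (2013) and Puchkin and Rakhuba (2024) analyze estimators based on the SVD of the rearranged sample covariance. For one Kronecker term, the dimension-free bound of Puchkin and Rakhuba is a squared relative error of order $N_{\rm best}/t$. Liu et al. (2026) compute the error of one factor when the other is frozen at its true value and $\Sigma$ is a Kronecker product. The quantity $\operatorname{tr}B^4$ appears in their formula. Proposition 2 shows that this oracle quantity also governs the coupled, misspecified recursion.

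When $\Sigma$ is exactly a Kronecker product, partial traces and maximum likelihood are also available (McCormack and Hoff, 2023; Franks et al., 2021), and we claim no advantage over them. Otherwise they generally converge to matrices other than $P$.

The updates of $U$ and $V$ resemble Oja's algorithm. Its general analyses match the offline matrix Bernstein bound (Jain et al., 2016; Huang et al., 2021; Gu et al., 2026), whose variance parameter is of order $N_{\rm best}$ here. From Huang et al. (2021) we borrow the combination of uniform smoothness with normalization by the overlap with the target.

The underlying mechanism is known in other problems. Spectral methods localize on high-degree vertices of sparse graphs, and non-backtracking or asymmetric constructions avoid this (Krzakala et al., 2013; Bordenave et al., 2023). Our results show that the time ordering in a low-rank integrator gives similar protection.

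## 7 Conclusion

The dynamical approximation can recover the nearest Kronecker product of the population Fisher matrix where the best approximation of the same gradients fails. Tracking the best approximation more exactly can therefore make the estimate worse.

The results assume independent, centered Gaussian gradients with a fixed covariance. They concern Frobenius accuracy and make no claim about training loss. The powers of $\Lambda$ in Proposition 2 are large, and we have not optimized them.

# Supplementary Materials

By homogeneity we take $\sigma=1$. We abbreviate $N=N_{\rm dyn}$ and write
$$\|X\|_A=\|A^{1/2}XA^{1/2}\|,\qquad \|Y\|_B=\|B^{1/2}YB^{1/2}\| .$$
Every statement about one factor has a mirror image for the other, which we use without comment.

## A Auxiliary Estimates

**Standard facts.** Let $p\ge2$.

- **(G1)** A polynomial $f$ of degree at most $d$ in Gaussian variables, with values in a Euclidean space, satisfies $\|f\|_{L^p}\le p^{d/2}\|f\|_{L^2}$ (hypercontractivity; Janson, 1997).
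- **(G2)** A nonnegative quadratic form $\xi$ in centered Gaussians with $\mathbb E\xi=1$ satisfies $\mathbb E\xi^2\le3$ and $\mathbb P(\xi\le u)\le\sqrt{eu}$. The latter follows from $\mathbb Ee^{-\xi/(2u)}\le(1+1/u)^{-1/2}$.
- **(G3)** Random vectors in a Euclidean space with $\mathbb E[Z\mid X]=0$ satisfy $\|X+Z\|_{L^p}^2\le\|X\|_{L^p}^2+p\|Z\|_{L^p}^2$ (uniform smoothness; Huang et al., 2022).

Hölder's inequality gives $(\operatorname{tr}A)^2\operatorname{tr}A^4\ge1$. Consequently
$$N\ge2,\qquad(\operatorname{tr}B)^2\le N(\operatorname{tr}A)^2.\tag{3}$$
We also use that $\|Q^{1/2}XQ^{1/2}\|$ is monotone in $Q\succeq0$.

**The mean.** For $Y\succeq0$, Definition 1 gives
$$\kappa^{-1}\langle B,Y\rangle A\preceq\Phi Y\preceq\kappa\langle B,Y\rangle A.\tag{4}$$
Thus $\Psi=\Phi-\kappa^{-1}A\langle B,\cdot\rangle$ and its adjoint preserve positive semidefiniteness. Moreover $\Psi^*\Psi B=(1-\kappa^{-1})^2B$. Every symmetric matrix lies between two multiples of $B$, so on symmetric matrices $\Psi^*\Psi$ has spectral radius $(1-\kappa^{-1})^2$. For symmetric $Y\perp B$ we conclude that
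$$\Phi Y\perp A,\qquad\|\Phi Y\|\le(1-\kappa^{-1})\|Y\|.\tag{5}$$

**The variance.** Let $S$ have rows $a_i^\top$. The $(i,j)$ entry of $SGYG^\top S^\top$ is $g^\top(a_ia_j^\top\otimes Y)g$. Its variance is at most
$$2\|\Sigma^{1/2}(a_ia_j^\top\otimes Y)\Sigma^{1/2}\|^2\le2\kappa^2(a_i^\top Aa_i)(a_j^\top Aa_j)\|Y\|_B^2 .$$
Summing over $i,j$ with $S=I$ and with $S=A^{1/2}$ gives
$$
\begin{aligned}
\mathbb E\|GYG^\top-\Phi Y\|^2&\le2\kappa^2(\operatorname{tr}A)^2\|Y\|_B^2,\\
\mathbb E\|GYG^\top-\Phi Y\|_A^2&\le2\kappa^2\|Y\|_B^2 .
\end{aligned}\tag{6}
$$
If $\Sigma=P$ and $Y$ is symmetric, Wick's formula gives the exact value
$$\mathbb E\|GYG^\top-\Phi Y\|^2=\big((\operatorname{tr}A)^2+1\big)\|Y\|_B^2.\tag{7}$$
In that case
$$\|\Pi(gg^\top-\Sigma)\|^2=\|GBG^\top-A\|^2+\|G^\top AG-B\|^2-\big(\langle A,GBG^\top\rangle-1\big)^2 .$$
The last square has mean $2\operatorname{tr}A^4\operatorname{tr}B^4$, so (7) gives (2).

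**One step of the recursion.** Put
$$
\begin{gathered}
\alpha=\langle U,GVG^\top\rangle,\qquad \rho=\tfrac12\big(\|GVG^\top\|^2+\|G^\top UG\|^2\big),\\
\gamma=\|U^{1/2}GG^\top GV^{1/2}\|^2,\qquad D=2x\alpha+x^2\rho .
\end{gathered}
$$
All four are nonnegative. Expanding (1), we find $\langle\hat U,G\hat VG^\top\rangle=\alpha+2x\rho+x^2\gamma$ and
$$s_+=\frac{\beta sH}{\|\hat U\|\|\hat V\|},\qquad H=1+3x\alpha+x^2(\alpha^2+2\rho)+x^3\gamma.\tag{8}$$
Also $H\ge\|\hat U\|^2$ and $1\le\|\hat U\|\|\hat V\|\le1+D$. From (8) and (1) we obtain
$$\beta s\Big(1+\frac{x\alpha+x^2\rho}{1+D}\Big)\le s_+\le\beta s+h\min\big\{\|G\|_2^2,\ \alpha+2x\rho+x^2\gamma\big\}.\tag{9}$$

Define the overlaps $\ell=\langle U,A\rangle$ and $r=\langle V,B\rangle$, which lie in $(0,1]$. Define also
$$y=\frac{xr}{\ell},\qquad z=\frac{x\ell}{r},\qquad \xi=\frac{\langle A,GVG^\top\rangle}{r},\qquad\zeta=\frac{\langle B,G^\top UG\rangle}{\ell}.$$
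Given the past, $\xi$ and $\zeta$ have mean 1 and satisfy (G2). The numbers $y,z$ are the effective step sizes of the two factors, and $yz=x^2$.

We have $\ell_+=\ell(1+y\xi)/\|\hat U\|$ and $r_+=r(1+z\zeta)/\|\hat V\|$. Together with (8) and $H\ge\|\hat U\|^2$, this yields
$$\ell_+r_+\ge\ell r\,\frac{(1+y\xi)(1+z\zeta)}{1+D},\qquad y_+\le\frac{y+x^2\zeta}{\beta(1+y\xi)}.\tag{10}$$

**The higher-order terms.** Let
$$K=(\operatorname{tr}B)^2\|U\|_A^2+(\operatorname{tr}A)^2\|V\|_B^2\le N_{\rm best}.$$
We claim that, for fixed $U$ and $V$,
$$\mathbb E(\rho+\gamma)\le C\kappa^3(N+K).\tag{11}$$
By (6), $\mathbb E\rho\le1+\kappa^2K$. For $\gamma$, use the Wick decomposition
$$GG^\top G=W+(\Phi I)G+G(\Phi^*I)+\mathbb E'[G'G^\top G'].$$
Here $G'$ is an independent copy of $G$, and $W$ is the component in the third chaos. We multiply each term by $U^{1/2}$ on the left and $V^{1/2}$ on the right, and bound its mean squared norm.

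*First term.* The contribution of $W$ is at most $3!$ times that of the product of three independent copies of $G$. It is thus at most $6\langle U,\Phi\Phi^*\Phi V\rangle\le6$.

*Second and third terms.* Let $Q=\Phi I\preceq\kappa(\operatorname{tr}B)A$. The second term contributes
$$\operatorname{tr}\big(UQ(\Phi V)Q\big)\le\kappa\big\langle Q^{1/2}UQ^{1/2},Q^{1/2}AQ^{1/2}\big\rangle\le\kappa^3(\operatorname{tr}B)^2\|U\|_A\sqrt{\operatorname{tr}A^4}.$$
This is at most $\kappa^3(N+K)$. The third term is symmetric.

*Fourth term.* For vectors $u,v$ we have $u^\top\mathbb E'[G'G^\top G']v=\langle G,J\rangle$, where $J=\mathbb E[(Gv)(G^\top u)^\top]$. The variance of this quantity is at most
$$\kappa\|A^{1/2}JB^{1/2}\|^2\le\kappa\,\mathbb E\|A^{1/2}Gv\|^2\,\mathbb E\|B^{1/2}G^\top u\|^2=\kappa\,(v^\top Bv)(u^\top Au).$$
Summing over the columns of $U^{1/2}$ and $V^{1/2}$ gives at most $\kappa$. This proves (11).

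## B Proof of Proposition 1

Normalize $\sum w_i=1$. Let $\widehat\Phi Y=\sum w_iG_iYG_i^\top$, and let $(\hat\sigma,\hat A,\hat B)$ be its top singular triple, so that $\widehat P=\hat\sigma\hat A\otimes\hat B$.

By symmetry we may assume $(\operatorname{tr}A)^2\|B\|_2^2\ge N_{\rm best}/2$. Let $v$ be a top unit eigenvector of $B$. Positive semidefinite matrices have nonnegative inner products, so
$$\hat\sigma^2\ge\|\widehat\Phi(vv^\top)\|^2\ge\sum w_i^2\|G_iv\|^4\ge\nu\Big(\sum w_i^2\|G_iv\|^2\Big)^2.\tag{12}$$
By (4), the last sum has mean at least $(\operatorname{tr}A)\|B\|_2/(\kappa\nu)$. By (G2), $\hat\sigma^2\ge cN_{\rm best}/(\kappa^2\nu)$ with probability at least $0.95$.

On the other hand, $\hat\sigma|\langle\hat B,B\rangle|\le\|\widehat\Phi B\|$ and $\hat\sigma|\langle\hat A,A\rangle|\le\|\widehat\Phi^*A\|$. Hence
$$\hat\sigma^2|\cos(\widehat P,P)|\le\tfrac12\big(\|\widehat\Phi B\|^2+\|\widehat\Phi^*A\|^2\big).$$
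By (6), the right side has mean at most $1+\kappa^2N/\nu$. Markov's inequality completes the proof. ∎

## C Proof of Proposition 2

We write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$, with an absolute exponent that does not depend on the constant $C$ of the proposition. Taking $C$ large makes $\Lambda$ large and makes $hN$ smaller than any required power of $1/\Lambda$.

We may assume $T\ge t_*$. Put $k=\lceil1/h\rceil$, and let $\mathbb E_t$ denote expectation given the first $t$ steps.

**Step 0: a good event.** With probability at least $1-\delta/2$, the following hold for all steps up to time $2T$.

- **(E1)** We have $e^{-4\Lambda}\le\xi,\zeta\le\Lambda^2$ and $\alpha\le\Lambda^2$. Each of $\|G\|^2$, $\operatorname{tr}(GVG^\top)/r$ and $\operatorname{tr}(G^\top UG)/\ell$ is at most $e^{2\Lambda}$.
- **(E2)** $\rho_t+\gamma_t\lesssim N+K_t$.
- **(E3)** In every run of at least $\Lambda^2$ consecutive steps, at least half have $\min(\xi,\zeta)\ge1/100$.
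- **(E4)** For all $t'<t$, we have $\big|\sum_{t'\le j<t}h\beta^{t-1-j}(\alpha_j-\mathbb E_j\alpha_j)\big|\lesssim\sqrt h$.

The lower bounds in (E1) follow from (G2). The upper bounds in (E1) and (E2) follow from (4), (11), (G2) and (G1) with $p=3\Lambda$. For (E4) we also use (G3). The event in (E3) has conditional probability at least $2/3$ at each step by (G2), so Azuma's inequality applies. Each estimate ends with a union bound over times or intervals.

Steps 1, 2, 4 and 5 take place on this event. The matrix $U_t$ is a nonnegative combination of $U_0$ and the matrices $G_{j+1}V_jG_{j+1}^\top$. Each of these satisfies $\langle A,\cdot\rangle\ge e^{-6\Lambda}\operatorname{tr}(\cdot)$, and $\operatorname{tr}U_t\ge1$. Using also (9), we get
$$\ell_t,r_t\ge e^{-6\Lambda},\qquad \beta s_t\le s_{t+1}\le e^{2\Lambda}.\tag{13}$$

**Step 1: the step size $x$ is small.** We claim that if $t\le T$ and $s_t\ge e^{-\Lambda}$, then $s_j>\Lambda^{-3}$ for some $j\in[t,t+k]$.

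Suppose not. On this interval $\max(y,z)\ge x\ge\Lambda^3h$. The first inequality in (10), together with (E3) and (13), gives
$$\sum_{t\le j<t+k}\log(1+D_j)\ge\frac k2\log\Big(1+\frac{\Lambda^3h}{100}\Big)-12\Lambda\ge c\Lambda^3 .$$
On the same interval $s_j\ge\beta^ke^{-\Lambda}$, so $D_j\le e^{7\Lambda}$ by (E1). In this range of $D$,
$$\log\Big(1+\frac{D}{2(1+D)}\Big)\ge\frac c\Lambda\log(1+D).$$
Since $x\alpha+x^2\rho\ge D/2$, inequality (9) gives $\log(s_{t+k}/s_t)\ge c\Lambda^2-2>\Lambda$. Then $s_{t+k}>1$, a contradiction.

Thus $s$ exceeds $\Lambda^{-3}$ by time $k$, and again at least once in every $k+1$ subsequent steps. By (13), $s_t\ge\Lambda^{-3}/4$ in between. Hence
$$x_t\le\Lambda^4h\qquad(k\le t\le T).\tag{14}$$

**Step 2: both effective step sizes are small.** Put $y_*=\Lambda^7h$. For $t\ge k$, (10), (14) and (E1) give
$$y_+\le e^{2\Lambda^3h}\,\frac{\max(y,y_*)}{1+y\xi}.$$
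By (E3), over any $j\ge\Lambda^2$ consecutive steps with $y\ge y_*$, the value of $\log y$ falls by at least $j\Lambda^6h$. Since $y_k\le e^{6\Lambda}y_*$, the sequence drops below $y_*$ by time $2k$.

Every later excursion above $y_*$ starts below $e^{2\Lambda^3h}y_*$ and gains at most a further factor $e^{2\Lambda^5h}$. Therefore
$$y_t,z_t\le\bar y:=2\Lambda^7h\qquad(2k\le t\le T).\tag{15}$$

For an identity start,
$$s_0\ell_0=\lambda\sqrt n\operatorname{tr}A\ge\kappa^{-1}\big(\|A\|_2\operatorname{tr}A\big)\big(\sqrt n\|B\|_2\big)\ge\kappa^{-1},$$
and likewise $s_0r_0\ge\kappa^{-1}$. So $s_0>\Lambda^{-3}$ and $y_0,z_0<y_*$. In this case (14) and (15) hold from $t=0$.

**Step 3: contraction.** This step does not condition on the good event. The rescaled factors $\tilde U=U/\ell$ and $\tilde V=V/r$ obey
$$\tilde U_+=\frac{\tilde U+yG\tilde VG^\top}{1+y\xi}.\tag{16}$$
Put $p=\Lambda^3$, $\mu=\Lambda^{21}h$ and $\varepsilon^2=\Lambda^4\mu N$, so that $\mu N\le1$. For $\omega\in\{0,1\}$, define Euclidean norms on left and right factors by
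$$
\begin{aligned}
|X|^2&=\omega\|X-\langle A,X\rangle A\|^2+\mu(\operatorname{tr}B)^2\|X\|_A^2,\\
|Y|^2&=\omega\|Y-\langle B,Y\rangle B\|^2+\mu(\operatorname{tr}A)^2\|Y\|_B^2 .
\end{aligned}
$$
By (4), (5) and $\kappa\le\Lambda$,
$$|\Phi\tilde V|^2\le(1-\Lambda^{-1})|\tilde V|^2+\Lambda^{-2}\varepsilon^2 .$$
By (6) and (3),
$$\mathbb E_t|G\tilde VG^\top-\Phi\tilde V|^2\le2\kappa^2\big((\operatorname{tr}A)^2+\mu(\operatorname{tr}B)^2\big)\|\tilde V\|_B^2\le\frac{4\Lambda^2}{\mu}|\tilde V|^2 .$$

Let $E=\max(|\tilde U|,|\tilde V|)$ and $M=\max(E,\varepsilon)$, and suppose $y\le\bar y$. Then $32p^3\Lambda^2y/\mu\le64\Lambda^{-3}$. Applying (G3), (G1) and Cauchy–Schwarz to the numerator of (16),
$$
\begin{aligned}
\big(\mathbb E_t|\tilde U+yG\tilde VG^\top|^{2p}\big)^{1/p}
&\le\big(|\tilde U|+y|\Phi\tilde V|\big)^2+64\Lambda^{-3}y|\tilde V|^2\\
&\le(1+y)\Big(|\tilde U|^2+y\big(1-\tfrac3{4\Lambda}\big)M^2\Big).
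\end{aligned}
$$
For the denominator, Taylor's formula and (G2) give $\mathbb E_t(1+y\xi)^{-2p}\le1-2py+9p^2y^2$. Hence
$$\big(\mathbb E_t(1+y\xi)^{-2p}\big)^{1/p}\le(1+y)^{-2}(1+18py^2).$$
Since $36p\bar y\le1/(4\Lambda)$, Cauchy–Schwarz now yields
$$\big(\mathbb E_t|\tilde U_+|^p\big)^{2/p}\le\frac{|\tilde U|^2+y\big(1-\frac1{2\Lambda}\big)M^2}{1+y}.$$
By convexity of $u\mapsto u^{p/2}$,
$$\mathbb E_t|\tilde U_+|^p\le\frac{|\tilde U|^p}{1+y}+e^{-\Lambda^2/4}M^p .$$

Let $\Theta=|\tilde U|^p+|\tilde V|^p$ and $\vartheta=2e^{-\Lambda^2/4}$, and note that $\vartheta T\le0.1$. Whenever $0\le\eta\le y,z\le\bar y$, we have
$$\mathbb E_t\Theta_+\le(e^{-\eta/2}+\vartheta)\Theta+\vartheta\varepsilon^p .$$
Fix deterministic $\omega$, $\eta$ and $t'$. Let $\mathcal A_t$ be the event that $\eta\le y_j,z_j\le\bar y$ for all $t'\le j<t$. Iterating the last inequality gives
$$\mathbb E_{t'}[\Theta_t\mathbf 1_{\mathcal A_t}]\le2e^{-\eta(t-t')/2}\Theta_{t'}+\varepsilon^p .$$
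By Markov's inequality, outside an event of probability $5T2^{-p}\le\delta/4$, the following holds for all $t'\le t\le T$:
$$\mathcal A_t\ \Longrightarrow\ E_t\le2\max\big\{e^{-\eta(t-t')/(2p)}E_{t'},\ \varepsilon\big\}.\tag{17}$$
We use (17) at most twice, so the total failure probability is at most $\delta$.

**Step 4: the factors converge.** For either value of $\omega$, we have $K_t\le2E_t^2/\mu$.

For an identity start, apply (17) with $\omega=\eta=t'=0$. Here $\tilde U_0=I/\operatorname{tr}A$, so $E_0^2\le\mu N$ by (3). It follows that $K_t\lesssim N$ for all $t\le T$. Set $\bar K=N$ in this case, and $\bar K=N_{\rm best}$ for an arbitrary start. In both cases $N+K_t\lesssim\bar K$.

By (9), (14), (E1) and (E2), we have $s_{t+1}-\beta s_t\lesssim h(1+h\bar K)$ for $t\ge k$. With (13), this gives $s_t\lesssim1+h\bar K$ for $t\ge t_1=\lceil\Lambda^2/h\rceil$. From that time on, the identity $yz=x^2$ and (15) imply
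$$y_t,z_t\ge\frac{x_t^2}{\bar y}\ge\eta:=\frac{\Lambda^{-O(1)}h}{(1+h\bar K)^2}.$$

Apply (17) with this $\eta$, with $\omega=1$ and with $t'=t_1$. By (13), $E_{t_1}\le e^{8\Lambda}$. So $E_t\le2\varepsilon$ for $t_2\le t\le T$, where $t_2\lesssim(1+h\bar K)^2/h$. For these $t$,
$$\|U_t-A\|\le\|\tilde U_t-A\|\le2\varepsilon,\qquad\|V_t-B\|\le2\varepsilon,\qquad K_t\lesssim N .$$

**Step 5: the scale converges.** The fraction in (9) is at least $x\alpha/(1+2x\alpha)\ge x\alpha-2x^2\alpha^2$. For $t\ge t_2$, the two sides of (9) therefore give
$$|s_{t+1}-\beta s_t-h\alpha_t|\lesssim h^2N .$$
Moreover $|\mathbb E_t\alpha_t-1|=|\langle U_t,\Phi V_t\rangle-1|\le4\varepsilon$.

Unroll this recursion from $t_2$, and use (E4) and (13). For $t\ge t_2+\Lambda^2/h$ we obtain $|s_t-1|\lesssim\sqrt{hN}$. Finally,
$$\|L_t\otimes R_t-P\|\le|s_t-1|+\|U_t-A\|+\|V_t-B\|\lesssim\sqrt{hN}.\qquad∎$$

**The rank-one start.** Here $s_0=\|G_0\|_2^2$, $U_0=uu^\top$ and $V_0=vv^\top$, where $u,v$ are top singular vectors of $G_0$ (Yudin et al., 2025, Proposition 4). Thus
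$$\langle A,G_0BG_0^\top\rangle\le s_0=(u^\top G_0v)^2\le\ell_0r_0\,\|A^{-1/2}G_0B^{-1/2}\|^2 .$$
By (G2) and Markov's inequality, $c\delta^2\le s_0\le C\ell_0r_0\kappa mn/\delta$ with probability at least $1-\delta$. Since $\ell_0r_0=\cos(L_0\otimes R_0,P)\le1$, the claim in Section 4.1 follows.

## D Proof of Proposition 3

We first justify the remark after Definition 1. Suppose $A'\otimes B'\preceq\Sigma\preceq\kappa_0A'\otimes B'$ with $A',B'\succ0$. From $A=\Phi B$ we get
$$\langle B',B\rangle A'\preceq A\preceq\kappa_0\langle B',B\rangle A',$$
and similarly for $B$. From $\langle\Sigma,A\otimes B\rangle=1$ we get $\langle A',A\rangle\langle B',B\rangle\in[\kappa_0^{-1},1]$. Hence $\kappa_0^{-1}A'\otimes B'\preceq P\preceq\kappa_0^2A'\otimes B'$, and so $\kappa\le\kappa_0^2$.

In the example we may take $\kappa_0=2$, $A'\propto I$ and $B'\propto\operatorname{diag}(1,\dots,1,n^{1/4})$. The eigenvalues of $A$ and $B$ are then within constant factors of those of $A'/\|A'\|$ and $B'/\|B'\|$. Therefore
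$$\kappa\le4,\qquad N_{\rm dyn}\asymp1,\qquad N_{\rm best}\asymp\sqrt n .$$

Part 1 is Proposition 2 with $T=n$, $\delta=1/n$, $\Lambda=O(\log n)$ and $1/h=\Lambda^CN\log^2n$. Part 2 is Proposition 1, since $\nu$ is at most the number of gradients.

For part 3, the matrix $A$ is diagonal, and its diagonal is the top left singular vector of the matrix of variances. This vector is constant on each half of the coordinates. The modified column changes the matrix of variances by $O(n^{3/4})=o(n)$ in norm. So the ratio of the two values tends to that of the top eigenvector of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, which is $(1+\sqrt5)/2$. The diagonal of $\mathbb E\,GG^\top$ consists of the row sums, whose ratio tends to $3/2$. ∎

## E Proof of Proposition 4

After normalization, $\Sigma=A\otimes B$ with $A=I/\sqrt n$ and $B=\operatorname{diag}(\theta,1,\dots,1)/\sqrt{n-1+\theta^2}$. In this appendix, implicit constants may depend on $\beta$ and $\theta$. With probability tending to one, $\frac12\le\|G_j\|_2^2=O(1)$ for all $j\le n$.

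### Part 1

**Concentration.** With probability tending to one, uniformly over the first $n$ steps,
$$
\begin{gathered}
\xi,\zeta=1+o(1),\qquad\alpha=\ell r+o(1),\qquad\|G^\top UGe_1\|=o(1),\\
\|G^\top UG\|^2=\ell^2+1+o(1),\qquad\|GVG^\top\|^2=r^2+n\|V\|_B^2+o(1).
\end{gathered}\tag{18}
$$
Indeed, the conditional means of $\xi,\zeta,\alpha$ are $1,1,\ell r$, and those of the two squared norms follow from (7). The variances of $\xi$ and $\zeta$ are at most $2\operatorname{tr}A^4$ and $2\operatorname{tr}B^4$, both $O(1/n)$.

The gradients of $\alpha$ and of the two squared norms with respect to $G$ have norm at most $4(1+\|G\|_2^3)$. The entries of $G$ have variance $O(1/n)$, so the Gaussian Poincaré inequality bounds these three variances by $O(1/n)$. A direct computation with the independent columns of $G$ gives $\mathbb E\|G^\top UGe_1\|^2=O(1/n)$. Now (G1) with $p=8$ and a union bound give (18).

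We also note that $1-o(1)\le n\|V\|_B^2\le1+2\theta^2\|Ve_1\|^2$. In particular, $\rho\ge1+\alpha-o(1)$.

**The step size.** By (9), $s=O(1)$, so $x$ is bounded below by a positive constant. If $x\ge0.4$, the fraction in (9) is at least
$$\min\Big\{\frac12,\ \frac{x^2\rho}{1+x^2\rho}\Big\}\ge0.13,$$
and then $s_+\ge1.01s$. We always have $x_+\le x/\beta$. Hence $x\le0.45$ at all times after the first $O(1)$ steps.

From then on, since $0\le\alpha\le1+o(1)$,
$$H-(1+x\alpha)(1+D)\ge x^2\big(\rho(1-x\alpha)-\alpha^2\big)\ge x^2\big(1+0.55\alpha-1.45\alpha^2-o(1)\big)\ge0 .$$
By (8), this means
$$s_+\ge\beta s+h\alpha.\tag{19}$$

**The outlier is forgotten.** By (18), $\|V_+e_1\|\le(\|Ve_1\|+o(1))/\|\hat V\|$ and $\|\hat V\|^2\ge1+x^2/2$. After $\log n$ steps we therefore have $\|Ve_1\|=o(1)$. Consequently $\rho=1+\tau+o(1)$, where $\tau=(\ell^2+r^2)/2$.

**The cosine.** Let $\chi=\ell r=\cos(L\otimes R,\Sigma)$. By (10) and (18),
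$$\chi_+\ge(1-o(1))\,\frac{(1+x^2)\chi+2x\tau}{1+x^2+2x\chi+x^2\tau}.$$
For $x\le1$ the fraction increases with $\tau$, and $\tau\ge\chi$. Replacing $\tau$ by $\chi$ gives
$$\frac1{\chi_+}\le(1+o(1))\Big[\frac{1-a}{\chi}+a\Big(1+\frac x2\Big)\Big],\qquad a=\frac{2x}{(1+x)^2}.\tag{20}$$
The weight $a$ is bounded away from zero. Also $1/\chi=O(n)$ at all times, because $U$ and $V$ are positive semidefinite with unit norm.

Suppose that $x\le\bar x+o(1)$ from some time on. By (20), after $O(\log n)$ further steps we have $1/\chi\le1+\bar x/2+o(1)$. By (19), after another $\log n$ steps we have $1/s\le1+\bar x/2+o(1)$. We may then replace $\bar x$ by $\frac h\beta(1+\bar x/2)$.

This map is a contraction, and its fixed point satisfies $(1+\bar x/2)^{-1}=1-h/(2\beta)$. Since $t/\log n\to\infty$, we can iterate it any fixed number of times, starting from $\bar x=0.45$. This proves part 1.

### Part 2

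Define $\widehat\Phi$, $\hat\sigma$ and $\hat A$ as in Appendix B, with $w_i=h\beta^{t-i}$. We have $\sum w_i^2\to h/(1+\beta)$ and $\|G_ie_1\|^2=\theta+o(1)$ uniformly in $i$. The first two inequalities in (12) give
$$\hat\sigma\ge\theta\sqrt{h/(1+\beta)}-o(1).$$

Let $G_i^\circ$ be $G_i$ with its first column set to zero, and let $\Phi_\circ Y=\sum w_iG_i^\circ YG_i^{\circ\top}$. Since $\langle X,\Phi_\circ Y\rangle=\sum w_i\langle XG_i^\circ,G_i^\circ Y\rangle$, Cauchy–Schwarz bounds the operator norm of $\Phi_\circ$ by $(\|\Phi_\circ I\|_2\|\Phi_\circ^*I\|_2)^{1/2}$.

The Chevet–Gordon inequality states that $\mathbb E\|ZS\|_2\le\|S\|+\sqrt n\|S\|_2$ for a fixed matrix $S$ and a standard Gaussian matrix $Z$ with $n$ rows. Apply it, with Gaussian concentration, to the block rows $[\sqrt{w_i}\,G_i^\circ]_i$ and $[\sqrt{w_i}\,G_i^{\circ\top}]_i$. The operator norm of $\Phi_\circ$ is then at most $(1+\sqrt h)^2+o(1)$.

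For any $Y$, the difference $G_iYG_i^\top-G_i^\circ YG_i^{\circ\top}$ is a sum of two matrices of rank at most one, each of norm $O(\|Y\|_2)$. Thus $\|(\widehat\Phi-\Phi_\circ)Y\|=O(\|Y\|_2)$, and the same holds for the adjoints.

The maps $\widehat\Phi$, $\Phi_\circ$ and their adjoints are bounded by $O(1)$ in both the Frobenius and the spectral norm, and $\|A\|_2=n^{-1/2}$. Telescoping therefore gives, for each fixed $j$,
$$\hat\sigma^{2j}|\langle\hat A,A\rangle|\le\|(\widehat\Phi\widehat\Phi^*)^jA\|\le\|(\Phi_\circ\Phi_\circ^*)^jA\|+o(1)\le(1+\sqrt h)^{4j}+o(1).$$
By assumption, $\hat\sigma$ exceeds $(1+\sqrt h)^2$ by a fixed factor greater than one. Letting $n\to\infty$ and then $j\to\infty$, we conclude that $|\cos(\widehat P,\Sigma)|\le|\langle\hat A,A\rangle|\to0$ in probability. ∎
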